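\documentclass[amsthm,twocolumn]{autart}

\usepackage{amsmath,amssymb}

\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\rel}{\operatorname{relax}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{The Price of Sharpness in the Plane: Quasi-Polynomial Equivalence of Generator Counts and Circuit Size for Rational Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hybrid zonotope or Hybrid Cone is \emph{sharp} when relaxing its binary generators gives its convex hull. Unions can be kept sharp at the cost of one binary generator. Intersections lose the property, and the general method for restoring it is exponential in the number of binary generators. This paper determines the cost of sharpness, up to a quasi-polynomial in that cost and the bit length, for planar sets whose convex hull is a rational polygon.

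Suppose that a Boolean circuit with $C$ gates and depth $D$ evaluates the support function of the polygon on directions with eight times the bit length of its vertices. We prove that the polygon is exactly a constrained zonotope with $C^{O(1+\log D/\log\log C)}$ generators, however many vertices it has. This bound is always quasi-polynomial, and it is polynomial for polylogarithmic depth. Conversely, a semidefinite lift yields a circuit of size polynomial in its order and the bit length. Hence, once bit length is counted, the linear extension complexity, semidefinite extension complexity and circuit complexity of a rational polygon are quasi-polynomially equivalent. In particular, all planar rational hybrid zonotopes have sharp representations of quasi-polynomial size if and only if NP has circuits of quasi-polynomial size. We apply the upper bound to a class of switched systems and to the lattice points of an ellipse, where the convex hulls can have exponentially many vertices. The results bound the size of representations, not the time needed to compute them.
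\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Reachability analysis and set-valued estimation of hybrid systems manipulate unions of very many convex sets. A constrained zonotope describes one polytope as an affine image of a slice of a cube \cite{scott}. Hybrid zonotopes add binary generators to describe unions \cite{bird}, and the Hybrid Cones of Silvestre \cite{silvestre} also allow general norm constraints. A solver bounds such a set by relaxing its binary generators, and the representation is called sharp if this relaxation is the convex hull.

Using the perspective construction of Balas \cite{balas}, Silvestre \cite{silvestre} obtains a sharp union with one new binary generator and no new continuous ones. Two difficulties remain. In a switched system each mode acts on its own copy of the current set, so repeated unions grow exponentially with the horizon. Propagation by intersection with a graph set grows only linearly, but intersection does not preserve sharpness. Glunt et al.\ \cite{glunt} restore it by reformulation-linearization, which multiplies the size by about $2^{n_b}$ when there are $n_b$ binary generators. This raises the question of which sets have small sharp representations at all.

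A set can be made sharp by intersecting it with its convex hull, so the question concerns the extension complexity of that hull \cite{yannakakis}. A small description permits fast linear optimization. In growing dimension the converse fails, since the matching polytope \cite{rothvoss17} and some explicit matroid polytopes \cite{pelleriti} have fast algorithms but only exponentially large linear lifts. Fast optimization does give a small \emph{virtual} formulation, that is, a Minkowski difference of two polytopes with small lifts \cite{kolman}. Such a difference cannot be used as a convex constraint.

In the plane, reflections give regular polygons lifts of logarithmic size \cite{bental,frt}. Without symmetry, the general bounds are powers of the number $V$ of vertices, such as $O(V^{2/3})$ for all polygons \cite{shitov} and $O(\sqrt V)$ for polygons inscribed in a circle \cite{ksz}. A power is unavoidable, because counting gives polygons with $O(\log V)$-bit vertices that need $\Omega(\sqrt{V/\log V})$ inequalities \cite{frt}. These bounds are of little use for a reachable set with exponentially many vertices.

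This paper shows that, for rational polygons, the difficulty of optimization is the only obstruction, up to a quasi-polynomial. A circuit of size $C$ for the support function gives an exact constrained zonotope with $C^{O(\log C/\log\log C)}$ generators, and with $C^{O(1)}$ generators if its depth is polylogarithmic (Theorem~\ref{thm:polygon}). A semidefinite lift of order $r$ of a polygon with $L$-bit vertices gives a circuit of size $(rL)^{O(1)}$ (Proposition~\ref{prop:converse}). Thus neither ellipsoidal nor semidefinite constraints save more than a quasi-polynomial in $r+L$. Moreover, excluding quasi-polynomial sharpening of planar rational hybrid zonotopes is equivalent to an open circuit lower bound for NP (Corollary~\ref{cor:np}). The equivalence is not proved with polynomial bounds for circuits of arbitrary depth, nor for polytopes of dimension three.

The proof draws on two lines of earlier work. Shitov \cite{shitov} and Kwan, Sauermann and Zhao \cite{ksz} let distant parts of a boundary share variables. We do so at all scales simultaneously and use the circuit to keep the shared variables consistent. Hrube\v{s} \cite{hrubes12,hrubes20} related formulas and circuits to the nonnegative rank of shifted Hamming distances, with a shift that can be exponentially small for circuits. We obtain a constant shift by adapting the sum-check protocol \cite{lfkn} as it is used in \cite{feige,gkr}. Related techniques give the quasi-polynomial reductions to approximate linear programming in \cite{krr}. The converse direction adapts the rounding argument of \cite{rothvoss13,briet}.

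Section~\ref{sec:problem} states the problem and Section~\ref{sec:rank} reduces it to nonnegative rank. Section~\ref{sec:circuits} proves the inequality for circuits, and Section~\ref{sec:functions} applies it to convex functions. Section~\ref{sec:plane} derives the results on sharpness, and Section~\ref{sec:applications} gives applications.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Sharp Representations}

A \emph{Hybrid Cone} \cite{silvestre} is the set of points $G\xi+c$, where $\xi\in\R^{n_g}$ satisfies $n_c$ equalities $A\xi=b$ and $N_g$ constraints
\[
\|S_i\xi\|_{p_i}+h_i^\top\xi\le d_i,
\]
and $n_b$ designated entries of $\xi$ lie in $\{-1,1\}$. The matrices $S_i$ select continuous entries. The \emph{size} of the representation is $n_g+n_c+N_g$, and its coefficients are arbitrary real numbers. If the only cone constraint confines the continuous entries to $[-1,1]$, the set is a \emph{hybrid zonotope}. If also $n_b=0$, it is a \emph{constrained zonotope}.

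The relaxation $\rel(\mathcal{HC})$ replaces $\{-1,1\}$ by $[-1,1]$. The representation is \emph{sharp} if $\rel(\mathcal{HC})=\conv(\mathcal{HC})$. The problem is to determine the least size of a sharp representation of a given set.

\subsection{Support Circuits}

Circuits are Boolean, with arbitrary gates of fan-in at most two. Their size counts all gates, including inputs, and their depth is taken to be at least one. A circuit returns a fraction by giving its numerator and denominator in binary.

\begin{defn}
\label{def:support}
Let $L\ge11$ be an integer. An \emph{$L$-bit polygon} is a two-dimensional convex polygon $\mathcal P$ whose vertices have the form $(x/z,y/z)$ with integers $|x|,|y|\le2^L$ and $1\le z\le2^L$. A \emph{support circuit} for $\mathcal P$ returns the fraction
\[
\sigma_{\mathcal P}(u)=\max_{v\in\mathcal P}u^\top v
\]
for every $u\in\Z^2$ with $\|u\|_\infty\le2^{8L}$.
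\end{defn}

A support circuit has size at least $16L$ because of its inputs. All logarithms have base two. For $N\ge16$ and $D\ge1$ put
\begin{equation}
\begin{aligned}
T(N,D)&=N^{1+\log D/\log\log N}\\
&=(D\log N)^{\log N/\log\log N}.
\end{aligned}
\label{eq:T}
\end{equation}
Replacing $N$ by $N^{O(1)}$ and $D$ by $D+(\log N)^{O(1)}$ turns this quantity into at most $T(N,D)^{O(1)}$. We may therefore use polynomially many parallel copies of a circuit, together with a bounded number of rounds of additions, multiplications, shifts and comparisons.

\section{Generators and Nonnegative Rank}
\label{sec:rank}

A \emph{kernel} is a real function $W$ on a product $X\times Y$. Its nonnegative rank $\rk W$ is the least $r$ such that $W(x,y)=\sum_{i=1}^r\alpha_i(x)\beta_i(y)$ with all $\alpha_i,\beta_i\ge0$. Below, ``rank'' always means nonnegative rank.

Rank is subadditive. It does not increase under restriction, substitution in either variable, or multiplication by a nonnegative function of $x$. If $X\times Y$ is partitioned into product sets, the rank is at most the sum of the ranks on the parts.

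We call $W$ \emph{$B$-bounded with $k$ terms} if
\[
W=\sum_{i=1}^ku_i(x)v_i(y),\quad |v_i|\le1,\quad\sum_i|u_i|\le B,
\]
where $B$ is a constant or a function of $x$. The Hamming distance on $\{0,1\}^n$,
\[
H(x,y)=\sum_i\bigl(x_i(1-y_i)+(1-x_i)y_i\bigr),
\]
has rank at most $2n$ and is $n$-bounded with $2n$ terms.

\begin{lem}
\label{lem:basic}
(i) If $W\ge0$ depends on $x$ only through a function with at most $V$ values, then $\rk W\le V$.

(ii) If $W$ is $B$-bounded with $k$ terms and $u(x)\ge B(x)$, then $\rk(u+W)\le2k+1$.
\end{lem}

\begin{pf}
For (i), use one term for each value. For (ii), write $|u_i|+u_iv_i=u_i^+(1+v_i)+u_i^-(1-v_i)$. What remains is $u-\sum_i|u_i|\ge0$. \qed
\end{pf}

The next lemma is the factorization argument of Yannakakis \cite{yannakakis}, written in terms of generators.

\begin{lem}
\label{lem:lift}
Let $\mathcal A$ be a family of affine functions that are nonnegative on a nonempty set $\mathcal V$, and let $\mathcal Q=\{x:a(x)\ge0\ \forall a\in\mathcal A\}$ be bounded. If the kernel $a(v)$ on $\mathcal V\times\mathcal A$ has rank $r$, then some constrained zonotope $\mathcal Z$ with $r$ generators and at most $r$ equalities satisfies $\conv\mathcal V\subseteq\mathcal Z\subseteq\mathcal Q$.
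\end{lem}

\begin{pf}
Write $a(v)=\sum_i\alpha_i(v)\beta_i(a)$ with no $\beta_i$ identically zero. Let $\mathcal Z$ consist of the $x$ for which some $\xi\ge0$ satisfies $a(x)=\sum_i\xi_i\beta_i(a)$ for all $a$. Both inclusions are immediate. These equations define an affine subspace. Since $\mathcal Q$ contains no line, $x$ is an affine function of $\xi$ on this subspace. Each feasible $\xi_i$ is at most $a(x)/\beta_i(a)$ for any $a$ with $\beta_i(a)>0$, and is therefore bounded. An affine change of each $\xi_i$ gives the required form. \qed
\end{pf}

\section{Circuits and the Hamming Distance}
\label{sec:circuits}

Every Boolean function satisfies $|g(x)-g(y)|\le H(x,y)$. We need a version of this inequality whose slack has small rank. Applying it gate by gate multiplies $H$ by $2^D$, which is too much for Section~\ref{sec:functions}. Encoding each layer by a polynomial reduces the factor to two.

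\begin{prop}
\label{prop:circuit}
If $g:\{0,1\}^n\to\{0,1\}$ has a circuit of size at most $N$ and depth at most $D$, then
\[
\rk\bigl(2H(x,y)-|g(x)-g(y)|\bigr)\le T(N,D)^{O(1)}.
\]
\end{prop}

\begin{pf}
Let $k=\lceil\log N/\log\log N\rceil$ and let $\nu$ be least with $k^\nu\ge N$. Then $k+\nu=O(\log N/\log\log N)$. Choose a prime $q$ between $8k\nu D$ and $16k\nu D$, and a set $I\subset\F_q$ of size $k$. Give the gates distinct addresses in $I^\nu$. For $u\in I^\nu$, let $\chi_u$ be the polynomial of degree less than $k$ in each variable that is $1$ at $u$ and $0$ elsewhere on $I^\nu$.

For an input $x$ and $0\le i\le D$, let $z_i(u)$ be the value of gate $u$ if its depth is at most $i$, and $0$ otherwise. Extend it to $\F_q^\nu$ by $z_i=\sum_uz_i(u)\chi_u$. For a quantity $\phi$ that depends on the input, let $\Delta[\phi]$ be the kernel equal to $1$ if its values on $x$ and $y$ differ, and $0$ otherwise. Put
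\[
\delta_i=\mathbb E_{a,a'}\,\Delta\bigl[(z_i(a),z_i(a'))\bigr],
\]
with $a,a'$ independent and uniform in $\F_q^\nu$.

\emph{One layer.} Fix $i<D$. Each address $u$ has addresses $u',u''$ and a multilinear polynomial $o_u$, independent of the input, with $z_{i+1}(u)=o_u(z_i(u'),z_i(u''))$. For $r=(r',r'')\in\F_q^{2\nu}$ define
\[
\Pi_a(r)=\sum_u\chi_u(a)\chi_{u'}(r')\chi_{u''}(r'')\,o_u\bigl(z_i(r'),z_i(r'')\bigr).
\]
This polynomial has degree less than $2k$ in each entry of $r$, and its sum over $I^{2\nu}$ is $z_{i+1}(a)$.

Fix $a,a'$. Let $\pi_j(r_1,\dots,r_j)\in\F_q^2$ be the sum of $(\Pi_a,\Pi_{a'})$ over $r_{j+1},\dots,r_{2\nu}\in I$. For fixed $r_1,\dots,r_{j-1}$, the map $r_j\mapsto\pi_j$ is a pair of polynomials of degree less than $2k$ whose sum over $I$ is $\pi_{j-1}$. If two inputs give different values of $\pi_{j-1}$, they give different pairs, and these agree at fewer than $2k$ points. With $\theta=1-2k/q$, the kernel
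\[
\mathbb E_{r_j}\Delta[\pi_j]-\theta\,\Delta[\pi_{j-1}]
\]
is therefore nonnegative. It depends on $x$ only through the pair of polynomials, so its rank is at most $q^{4k}$ by Lemma~\ref{lem:basic}(i).

Next, $\pi_{2\nu}(r)$ is determined by $(z_i(r'),z_i(r''))$. Hence $\Delta[(z_i(r'),z_i(r''))]-\Delta[\pi_{2\nu}(r)]$ is nonnegative and has rank at most $q^2$. Average these kernels over $r$ and add them with weights that are powers of $\theta$. The sum telescopes, and
\begin{equation}
\delta_i-\theta^{2\nu}\Delta\bigl[(z_{i+1}(a),z_{i+1}(a'))\bigr]
\label{eq:layer}
\end{equation}
has rank at most $(2\nu+1)q^{2\nu+4k}$. Averaging over $a,a'$ shows that $\delta_i-\theta^{2\nu}\delta_{i+1}$ has rank at most $(2\nu+1)q^{4\nu+4k}$.

\emph{The inputs.} For fixed $a,a'$ we have $(z_0(a),z_0(a'))=c_0+\sum_jx_jc_j$ with constants $c_j\in\F_q^2$. Let $P_j$ be the partial sum up to index $j$. The kernel $\Delta[P_{j-1}]+|x_j-y_j|-\Delta[P_j]$ is nonnegative, with rank at most $2q^2$. Summing and averaging gives $\rk(H-\delta_0)\le2nq^{2\nu+2}$.

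\emph{All layers.} Chain these bounds, using \eqref{eq:layer} in the last layer with $a=a'$ equal to the output address. Then $H-\theta^{2\nu D}\Delta[g]$ has rank at most $(n+D)q^{O(k+\nu)}$, which is $T(N,D)^{O(1)}$ by \eqref{eq:T}. The claim follows because $\theta^{2\nu D}\ge1-4k\nu D/q\ge1/2$ and $\rk\Delta[g]\le2$. \qed
\end{pf}

\begin{cor}
\label{cor:fraction}
If a circuit of size at most $N$ and depth at most $D$ returns a fraction $\varphi(x)\in[0,1]$, then both kernels $8H(x,y)\pm(\varphi(x)-\varphi(y))$ have rank $T(N,D)^{O(1)}$.
\end{cor}

\begin{pf}
Shift numerator and denominator so that $\varphi=A/B$ with $1/2\le B<1$. Let $A_k,B_k$, $k\ge1$, be their at most $N$ binary digits. With $\alpha=1/(2B)\le1$,
\[
\begin{aligned}
\varphi(x)-\varphi(y)=\sum_k2^{1-k}\alpha(x)\Bigl[A_k(x)-A_k(y)\quad&\\
{}-\varphi(y)\bigl(B_k(x)-B_k(y)\bigr)\Bigr].&
\end{aligned}
\]
For a digit $g$ and a function $\beta$ with $|\beta|\le1$, the kernel
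\[
|g(x)-g(y)|+\alpha(x)\beta(y)(g(x)-g(y))
\]
vanishes outside two product sets, on which it equals $1\pm\alpha\beta$. Its rank is at most six by Lemma~\ref{lem:basic}(ii). Add the kernel of Proposition~\ref{prop:circuit} and sum over the digits of $A$ and $B$, whose weights $2^{1-k}$ total at most four. \qed
\end{pf}

\section{Convex Functions with Round Sections}
\label{sec:functions}

Fix a dimension $d$, on which the implied constants of this section may depend. Polygons will require only $d=1$. Write $|\cdot|$ for the maximum norm, $B(z,\rho)$ for its closed balls, and $\Omega=[0,1]^d$.

Let $f:\Omega\to[-1,1]$ be convex. Let $\mathcal L$ be a set of affine functions such that each $\ell\in\mathcal L$ satisfies $0\le f-\ell\le1$ on $\Omega$ and $f(t_\ell)=\ell(t_\ell)$ at some $t_\ell\in\Omega$. Define the slack kernel and the sections by
\[
\begin{aligned}
S(t,\ell)&=f(t)-\ell(t),\\
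\Sigma(\ell,h)&=\{t\in\Omega:S(t,\ell)\le h\}.
\end{aligned}
\]

\begin{assum}
\label{ass:round}
There is an integer $\kappa\ge1$ such that every $\ell\in\mathcal L$ and $h>0$ admit $z,\rho$ with
\[
B(z,\rho)\subseteq\Sigma(\ell,h)\subseteq B(z,\kappa\rho).
\]
\end{assum}

We fix one such pair $(z,\rho)$ for each section. For continuous $f$ and $d=1$ the assumption always holds with $\kappa=1$, because sections are intervals.

\begin{assum}
\label{ass:eval}
Let $\lambda\ge1$ be an integer and put $\lambda'=\lambda+\lceil\log(8\kappa)\rceil$. For each $t\in\Omega\cap2^{-\lambda'}\Z^d$, a circuit of size at most $N$ and depth at most $D$ returns a fraction within $2^{-\lambda-2}$ of $f(t)$. Here $N\ge\max\{\lambda,\kappa,16\}$.
\end{assum}

\begin{thm}
\label{thm:function}
Under Assumptions~\ref{ass:round} and~\ref{ass:eval}:

(i) $\rk(S+585\kappa2^{-\lambda})\le T(N,D)^{O(1)}$.

(ii) Suppose also that the circuit is exact, and that each $\ell\in\mathcal L$ equals $f$ on $B(z,3\rho/4)$, where $(z,\rho)$ belongs to $\Sigma(\ell,2^{-\lambda})$. Then $\rk S\le T(N,D)^{O(1)}$.
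\end{thm}

In this section a kernel is \emph{small} if its rank is $T(N,D)^{O(1)}$. We attach to $\ell$ a sequence of increasingly fine coordinate frames. There can be exponentially many frames, so we group them into $N^{O(1)}$ slots. A point $t$ uses the nearest frame in each slot, which may differ from the frame of $\ell$. A Hamming distance between the two frames pays for the resulting error.

\subsection{Frames and Slots}

Put $K=65\kappa$ and let $\gamma$ be the largest power of two not exceeding $1/(8dK)$. Powers of two may have negative exponents.

\begin{defn}
\label{def:frame}
Let $h\ge2^{-\lambda}$ be a power of two. A \emph{frame} of height $h$ is a triple $F=(w,c,m)$. Its width $w\ge2^{-\lambda'}$ is a power of two, its center $c\in w\Z^d$ satisfies $B(c,w)\subseteq\Omega$, and $m$ is an affine function of the form
\[
m(c+w\tau)=\gamma h\,(k_0+k_1\tau_1+\dots+k_d\tau_d)
\]
with $k_i\in\Z$. The local coordinates of $t\in\Omega$ are
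\[
\tau=\frac{t-c}{w},\qquad\psi=\frac{f(t)-m(t)}{h}.
\]
For integer $\tau$, let $\tilde\psi$ be $\psi$ with $f(t)$ replaced by the circuit's output. The frame is \emph{valid} if, among the points of $\Omega$ with integer $\tau$, those with $|\tau|\le1$ have $|\tilde\psi|\le3/2$ and those with $|\tau|=K$ have $\tilde\psi\ge11/2$.
\end{defn}

We also write
\begin{equation}
e(\tau)=\gamma(1+\|\tau\|_1)\le\frac{1+|\tau|}{8K}.
\label{eq:e}
\end{equation}

\begin{lem}
\label{lem:valid}
In a valid frame, every $t\in\Omega$ satisfies:

(i) if $|\tau|\ge2K$, then $\psi\ge3|\tau|/K$;

(ii) if $\psi\ge6$, then $e(\tau)\le\psi/16$;

(iii) if $\psi<6$, then $e(\tau)\le1$ and $|\psi|+e(\tau)\le9K$.

Moreover $|k_i|\le6\cdot2^\lambda/\gamma$. For two valid frames with the same $h,w,c$, the coefficients $k_i$ differ by at most $128dK$.
\end{lem}

\begin{pf}
Regard $\psi$ as a convex function of $\tau$. Since $|\tilde\psi-\psi|\le1/4$, we have $|\psi|\le2$ at the integer points with $|\tau|\le1$. Thus $\psi\le2$ on that whole cube. Also $\psi\ge5$ at the tested points with $|\tau|=K$.

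Let $|\tau|\ge2K$ and $\theta=K/|\tau|\le1/2$. Round $\theta\tau$ to an integer vector $\tau^*$. Then $|\tau^*|=K$ and $\tau^*=\theta\tau+(1-\theta)\zeta$ with $|\zeta|\le1$. In particular $\tau^*$ corresponds to a point of $\Omega$. Convexity gives $5\le\theta\psi(\tau)+2$, which is (i).

If $\psi\ge6$, then $|\tau|\le K\psi/3$, either by (i) or because $|\tau|<2K$. Hence $1+|\tau|\le K\psi/2$, and \eqref{eq:e} gives (ii).

If $\psi<6$, then $|\tau|<2K$ by (i), so $e(\tau)\le1$. The origin is a convex combination of $\tau$, with weight $1/(2K+1)$, and $-\tau/(2K)$. Since $\psi(0)\ge-2$, we get $\psi(\tau)\ge-8K-2$, which proves (iii).

Finally, $|m-f|\le2h$ at $\tau=0$ and at the unit vectors. This gives the bound on $|k_i|$, and bounds the differences by $8/\gamma\le128dK$. \qed
\end{pf}

Given $h$ and $w$, a valid frame is determined by the integers $c/w,k_0,\dots,k_d$. Their binary expansions form its \emph{code}, a string of a fixed length $n\ge d$ with $n=O(\lambda+\log\kappa)$. We reserve one further string $\bot$ of this length.

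Let $\Lambda$ be the least power of two with $\Lambda\ge30Kn$, and put
\[
R=K\Lambda,\qquad h_j=2^{-\lambda}\Lambda^{J-j}\quad(0\le j\le J),
\]
where $J$ is least such that $h_0\ge1$. Then $1\le J\le\lambda$. The \emph{slot} of a frame of height $h_j$ consists of $j$, $w$ and the residues of $c/w,k_0,\dots,k_d$ modulo $R$. There are $N^{O(1)}$ slots. Since $R>128dK$, a slot contains at most one valid frame with a given center.

The \emph{offset} of a triple $(w',c',m')$ from $(w,c,m)$ consists of the vector $c'-c$ and the affine function $\xi\mapsto(m'-m)(c'+\xi)$.

\begin{lem}
\label{lem:chain}
Each $\ell\in\mathcal L$ has valid frames $F_0(\ell),\dots,F_J(\ell)$ of heights $h_0,\dots,h_J$ with the following properties.

(i) If $F_j(\ell)=(w,c,m)$, then all coefficients of
\[
v(\tau)=\frac{(m-\ell)(c+w\tau)}{h_j}=v_0+\sum_{i=1}^dv_i\tau_i
\]
satisfy $|v_i|\le\gamma/2$.

(ii) For $j=0$, $B(c,w)=\Omega$. For $j\ge1$, $B(c,w)\subseteq B(z,3\rho/4)$, where $(z,\rho)$ belongs to $\Sigma(\ell,h_j)$.

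(iii) As $\ell$ varies, the offset of $F_{j+1}(\ell)$ from $F_j(\ell)$ takes $N^{O(1)}$ values.
\end{lem}

\begin{pf}
Write $\Sigma_j=\Sigma(\ell,h_j)$. For $j=0$ take $w=1/2$ and let $c$ be the center of $\Omega=\Sigma_0$. For $j\ge1$, the section contains $t_\ell+h_j(\Omega-t_\ell)$, so $\kappa\rho\ge h_j/2$. Choose a power of two $w\in(\rho/4,\rho/2]$ and a point $c\in w\Z^d$ with $|c-z|\le w/2$. Then $w\ge2^{-\lambda'}$ and (ii) holds. For all $j$,
\begin{equation}
B(c,w)\subseteq\Sigma_j\subseteq B(c,5\kappa w).
\label{eq:sandwich}
\end{equation}
Define $m$ by rounding the local coefficients of $\ell$. This gives (i).

To check validity, note that $\psi=S/h_j-v$, and $|v|\le1/4$ for $|\tau|\le K$ by \eqref{eq:e}. For $|\tau|\le1$ we have $0\le S\le h_j$, so $|\tilde\psi|\le3/2$. If $|\tau|=K$, then $S(t,\ell)>h_j$ and
\[
t_\ell+\frac{h_j}{S(t,\ell)}(t-t_\ell)\in\Sigma_j.
\]
The section has diameter at most $10\kappa w$, while $|t-t_\ell|\ge60\kappa w$. Thus $S\ge6h_j$ and $\tilde\psi\ge11/2$.

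For (iii), let primes refer to level $j+1$. Convexity gives
\[
\Sigma_{j+1}\subseteq\Sigma_j\subseteq t_\ell+\Lambda(\Sigma_{j+1}-t_\ell).
\]
By \eqref{eq:sandwich}, $|c'-c|\le5\kappa w$ and $w/(5\kappa\Lambda)\le w'\le5\kappa w$. Given $w$, the offset is determined by the $2d+1$ entries of
\[
\frac{c'-c}{w},\qquad\frac{w\nabla(m'-m)}{h_j},\qquad\frac{(m'-m)(c')}{h_j}.
\]
By (i) and the preceding bounds, these have absolute value at most $5\kappa$. They are integer multiples of the power of two
\[
\gamma\min\Bigl\{\frac1\Lambda,\frac{w'}{w},\frac{w}{\Lambda w'}\Bigr\}\ge\frac{\gamma}{5\kappa\Lambda}.
\]
There are at most $\lambda'$ choices for each width, so there are $N^{O(1)}$ offsets. \qed
\end{pf}

\subsection{A Telescoping Factorization}

Given a slot and $t\in\Omega$, consider the points of $w\Z^d$ that have the residues of its centers. Let $\hat c$ be the one nearest to $t$ in every coordinate, with ties broken by a fixed rule. Every other such point is at distance at least $Rw/2$ from $t$. The valid frame of the slot with center $\hat c$, if it exists, is \emph{the frame of $t$ in the slot}.

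Fix $j$ and a pair $(t,\ell)$. Let $y$ be the code of $F_j(\ell)$, and let $v$ be as in Lemma~\ref{lem:chain}(i). Let $x$ be the code of the frame of $t$ in the slot of $F_j(\ell)$, or $\bot$ if there is none. Let $(\tau,\psi)$ be the coordinates of $t$ in its own frame. Define
\begin{equation}
\begin{aligned}
E_j&=\begin{cases}\psi+v(\tau)&\text{if }x\ne\bot\text{ and }\psi<6,\\ 1&\text{otherwise,}\end{cases}\\
\Phi_j&=h_j\bigl(E_j+20K\,H(x,y)\bigr).
\end{aligned}
\label{eq:Phi}
\end{equation}

Restrict $\ell$ so that this slot is fixed. Then $x,\tau,\psi$ depend only on $t$, while $y$ and the $v_i$ depend only on $\ell$. The kernel $v(\tau)$ is $e(\tau)$-bounded with $d+1$ terms. By Lemma~\ref{lem:valid}(iii) and $9K+20Kn\le\Lambda$,
\begin{equation}
\text{$E_j$ is $9K$-bounded and $\Phi_j$ is $\Lambda h_j$-bounded,}
\label{eq:bounded}
\end{equation}
each with $O(n)$ terms.

\begin{prop}
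\label{prop:step}
We have $\Phi_0=S$, and $\Phi_j-\Phi_{j+1}$ is small for $0\le j<J$.
\end{prop}

\begin{pf}
At level $0$ every $t$ is within $w$ of the center of $F_0(\ell)$, so its frame is $F_0(\ell)$. Thus $x=y$, $\psi\le2$ and $\Phi_0=S$.

Fix $j<J$. Partition $\mathcal L$ according to the slot $\mathfrak s$ of $F_j(\ell)$, the slot $\mathfrak s'$ of $F_{j+1}(\ell)$, and the offset between these frames. There are $N^{O(1)}$ classes, so it suffices to treat one nonempty class.

The \emph{successor} of a frame in $\mathfrak s$ is the triple that has the width of $\mathfrak s'$ and the given offset from it. Put $g(x)=1$ if $x$ codes a valid frame in $\mathfrak s$ whose successor is a valid frame in $\mathfrak s'$, and $g(x)=0$ otherwise. Let $\operatorname{suc}(x)$ be the code of the successor when $g(x)=1$, and $\bot$ otherwise.

Computing $g$ and $\operatorname{suc}$ takes at most $2(2K+1)^d$ parallel evaluations of $f$ and some arithmetic. Proposition~\ref{prop:circuit} therefore gives a small kernel for $g$ and for each bit of $\operatorname{suc}$. Every $\ell$ in the class has $g(y)=1$, and $\operatorname{suc}(y)$ is the code of $F_{j+1}(\ell)$. We now split $\Omega$ into a bounded number of parts.

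\emph{Case 1: $g(x)=0$.} On this part $2H(x,y)-1$ is small, and
\[
\begin{aligned}
\Phi_j-\Phi_{j+1}={}&10Kh_j\bigl(2H(x,y)-1\bigr)\\
&+\bigl(10Kh_j+h_jE_j-\Phi_{j+1}\bigr).
\end{aligned}
\]
The last bracket is small by \eqref{eq:bounded} and Lemma~\ref{lem:basic}(ii), since $\Lambda h_{j+1}=h_j$.

In the remaining cases $g(x)=1$. Let $(w,\hat c,\hat m)$ be the frame of $t$ in $\mathfrak s$, and let $(w',\hat c',\hat m')$ be its successor. Let $(\tau',\psi')$ be the coordinates of $t$ in the successor. These depend only on $t$. Write $F_j(\ell)=(w,c,m)$ and $F_{j+1}(\ell)=(w',c',m')$, and let $v'$ belong to the latter. We claim that
\begin{equation}
h_j\bigl(\psi+v(\tau)\bigr)=h_{j+1}\bigl(\psi'+v'(\tau')\bigr).
\label{eq:identity}
\end{equation}
Put $\bar t=t-\hat c+c=t-\hat c'+c'$. The two sides are
\[
\begin{aligned}
&f(t)-\hat m(t)+(m-\ell)(\bar t),\\
&f(t)-\hat m'(t)+(m'-\ell)(\bar t).
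\end{aligned}
\]
They agree because equal offsets give $(\hat m'-\hat m)(t)=(m'-m)(\bar t)$. In particular, \eqref{eq:identity} holds even when $x\ne y$.

\emph{Case 2: $g(x)=1$ and $|\tau'|\ge R/2$.} The term $20Kh_jH(x,y)$ is small, so consider $h_jE_j-\Phi_{j+1}$. If $\psi\ge6$, it equals $h_j-\Phi_{j+1}$, which is small by \eqref{eq:bounded}. If $\psi<6$, it equals
\[
h_{j+1}\psi'+h_{j+1}v'(\tau')-\Phi_{j+1}
\]
by \eqref{eq:identity}. The successor is valid, so Lemma~\ref{lem:valid} gives $\psi'\ge3\Lambda/2$ and $e(\tau')\le\psi'/16$. Hence $\psi'\ge e(\tau')+\Lambda$, and Lemma~\ref{lem:basic}(ii) applies.

\emph{Case 3: $g(x)=1$ and $|\tau'|<R/2$.} Now the successor is the frame of $t$ in $\mathfrak s'$. The Hamming terms contribute $20Kh_{j+1}$ times
\[
\begin{aligned}
&(\Lambda-2n)H(x,y)\\
&\quad+\sum_{i=1}^n\bigl(2H(x,y)-|\operatorname{suc}_i(x)-\operatorname{suc}_i(y)|\bigr),
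\end{aligned}
\]
which is small. It remains to treat $W=h_jE_j-h_{j+1}E_{j+1}$.

If $\psi'<6$, then \eqref{eq:identity} gives $\psi+v(\tau)\le7/\Lambda<5$. Lemma~\ref{lem:valid}(ii) then forces $\psi<6$, so $W=0$ by \eqref{eq:identity}. If $\psi'\ge6$ and $\psi\ge6$, then $W=h_j-h_{j+1}$ is a positive constant. If $\psi'\ge6$ and $\psi<6$, then $W=h_{j+1}(\psi'-1+v'(\tau'))$. This is small by Lemma~\ref{lem:basic}(ii), because $\psi'-1\ge\psi'/16\ge e(\tau')$. \qed
\end{pf}

We can now prove Theorem~\ref{thm:function}.

\begin{pf}
Summing Proposition~\ref{prop:step} over $j$ shows that $S-\Phi_J$ is small. For the remaining term we may fix the slot of $F_J(\ell)$.

\emph{(i):} By \eqref{eq:bounded} and Lemma~\ref{lem:basic}(ii), $9K+E_J$ is small. Hence so is $\Phi_J+9Kh_J$, and $9Kh_J=585\kappa2^{-\lambda}$.

\emph{(ii):} Call a valid frame $(w,c,m)$ in the slot \emph{flat} if two conditions hold. First, $f$ agrees with an affine function $\hat\ell$ at all points with integer $\tau$ and $|\tau|\le1$. Second, the coefficients of $\hat v(\tau)=(m-\hat\ell)(c+w\tau)/h_J$ satisfy $|\hat v_i|\le\gamma/2$.

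For a flat frame, the convex function $f-\hat\ell$ is nonpositive on $B(c,w)$ and zero at $c$. It is therefore nonnegative on all of $\Omega$. By hypothesis and Lemma~\ref{lem:chain}, $F_J(\ell)$ is flat with $\hat\ell=\ell$ and $\hat v=v$.

Since $f$ is evaluated exactly, circuits of the permitted size and depth decide flatness from the code. They also return the fractions $\varphi_i=\hat v_i/\gamma+1/2\in[0,1]$, which we set to zero on all other strings.

Where $x$ does not code a flat frame, $2H(x,y)-1$ is small by Proposition~\ref{prop:circuit}. So is
\[
\Phi_J/h_J=10K(2H-1)+(10K+E_J).
\]
Where the frame is flat and $\psi\ge6$, we have $\Phi_J/h_J=1+20KH$, which is small. In the remaining case, with $\tau_0=1$,
\[
\begin{aligned}
\frac{\Phi_J}{h_J}={}&\bigl(\psi+\hat v(\tau)\bigr)+\bigl(20K-8e(\tau)\bigr)H(x,y)\\
&+\gamma\sum_{i=0}^d\Bigl(8|\tau_i|H(x,y)+\tau_i\bigl(\varphi_i(y)-\varphi_i(x)\bigr)\Bigr).
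\end{aligned}
\]
The first term is $(f-\hat\ell)(t)/h_J$, a nonnegative function of $t$. The second is small because $e(\tau)\le1$. Each summand of the third is small by Corollary~\ref{cor:fraction}, after splitting on the sign of $\tau_i$. Thus $\Phi_J$ is small, and so is $S$. \qed
\end{pf}

\section{Sharp Representations in the Plane}
\label{sec:plane}

We apply Theorem~\ref{thm:function} to the support function of a polygon. The points $t$ are then directions, and the affine functions $\ell$ are vertices.

\begin{thm}[From circuits to generators]
\label{thm:polygon}
An $L$-bit polygon with a support circuit of size $C$ and depth $D$ is a constrained zonotope with
\[
C^{O(1+\log D/\log\log C)}
\]
generators and equalities. The implied constant is absolute.
\end{thm}

\begin{pf}
By Lemma~\ref{lem:lift}, it suffices to bound the rank of $\sigma_{\mathcal P}(u)-u^\top v$, where $v$ is a vertex and $\|u\|_1=1$. Split the directions into four quadrants. By symmetry we treat $u=(t,1-t)$ with $t\in[0,1]$. Put
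\[
f(t)=2^{-L-1}\sigma_{\mathcal P}(u),\qquad\ell_v(t)=2^{-L-1}u^\top v.
\]
Then $|f|\le1$ and $0\le f-\ell_v\le1$. Let $\mathcal L$ consist of the $\ell_v$ that equal $f$ on an interval of positive length, so that $f=\max_{\ell\in\mathcal L}\ell$.

Take $d=\kappa=1$ and $\lambda=7L+8$. Then $\lambda'=7L+11\le8L$. By homogeneity of $\sigma_{\mathcal P}$, the support circuit evaluates $f$ exactly on the required grid.

Let $I$ be the interval on which some $\ell\in\mathcal L$ equals $f$. Its endpoints are $0$, $1$ or crossing points of two functions $\ell_v$. They are fractions with denominators at most $2^{2L+2}$, so $I$ has length at least $2^{-4L-4}$. The section $\Sigma(\ell,2^{-\lambda})=B(z,\rho)$ contains $I$, and hence $\rho\ge2^{-4L-5}$. Distinct slopes differ by at least $2^{-3L-1}$. The section therefore extends beyond $I$ on either side by at most
\[
2^{3L+1-\lambda}=2^{-4L-7}\le\rho/4.
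\]
Thus $B(z,3\rho/4)\subseteq I$. Theorem~\ref{thm:function}(ii) bounds the rank of $f(t)-\ell(t)$ on $[0,1]\times\mathcal L$ by $T(C,D)^{O(1)}$.

For an arbitrary vertex $v$, the minimax theorem gives a convex combination of $\mathcal L$ that is at least $\ell_v$ on $[0,1]$. Hence $f-\ell_v$ is a nonnegative combination of $t$, $1-t$ and the functions $f-\ell$ with $\ell\in\mathcal L$. Including all vertices raises the rank by at most two. \qed
\end{pf}

For the converse, a \emph{semidefinite lift of order $r$} expresses a set as an affine image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. We use two published facts. If a polygon has such a lift, then the slacks of any finite family of valid inequalities $u$ at the vertices $v$ can be written as $\operatorname{tr}(A_uB_v)$, with positive semidefinite factors of order $r$ \cite{gpt}. If these slacks are at most $M$, the factors can be chosen with spectral norms at most $\sqrt{rM}$ \cite{briet}.

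\begin{prop}[From lifts to circuits]
\label{prop:converse}
An $L$-bit polygon with a semidefinite lift of order $r$, with arbitrary real coefficients, has a support circuit of size $(rL)^{O(1)}$.
\end{prop}

\begin{pf}
For the directions $u$ of Definition~\ref{def:support} and the vertices $v$, write
\[
\sigma_{\mathcal P}(u)-u^\top v=\operatorname{tr}(A_uB_v).
\]
These slacks are at most $2^{9L+2}$, so we may take all spectral norms at most $\Gamma=2^{5L+1}r$. Among the vectors $(\sigma_{\mathcal P}(u),u,A_u)$, choose a basis of their span with maximum volume. Let it be indexed by $u_1,\dots,u_k$, where $k\le r^2+3$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$.

Let $\eta=2^{-2L-4}/k$. Round $A_{u_i}$ to a symmetric rational matrix $\tilde A_i$ with $(rL)^{O(1)}$ bits, so that $|\operatorname{tr}((A_{u_i}-\tilde A_i)B)|\le\eta/2$ whenever $\|B\|\le2\Gamma$. Let $\mathcal Q$ be the set of pairs $(x,B)$ with
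\[
\begin{gathered}
\|x\|_\infty\le2^{L+1},\qquad0\preceq B\preceq2\Gamma I,\\
|\sigma_{\mathcal P}(u_i)-u_i^\top x-\operatorname{tr}(\tilde A_iB)|\le\eta\quad(1\le i\le k).
\end{gathered}
\]
It contains every $(v,B_v)$. For $(x,B)\in\mathcal Q$, expansion in the basis gives
\[
\sigma_{\mathcal P}(u)-u^\top x\ge\operatorname{tr}(A_uB)-2k\eta\ge-2^{-2L-3}.
\]
Hence the maximum of $u^\top x$ over $\mathcal Q$ is within $2^{-2L-3}$ of $\sigma_{\mathcal P}(u)$.

Adding a small multiple of the identity to some $B_v$ and rounding gives a ball in $\mathcal Q$ whose center and radius have $(rL)^{O(1)}$ bits. Given this ball and the rational data of $\mathcal Q$, the ellipsoid method finds the maximum to within $2^{-2L-3}$ in polynomial time \cite{gls}. Since $\sigma_{\mathcal P}(u)$ has denominator at most $2^L$, continued fractions recover it exactly. Hard-wiring the data turns this algorithm into the required circuit. \qed
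\end{pf}

\begin{cor}[Linear and semidefinite lifts]
\label{cor:sdp}
An $L$-bit polygon with a semidefinite lift of order $r$ is a constrained zonotope with $N^{O(\log N/\log\log N)}$ generators, where $N=r+L$.
\end{cor}

\begin{pf}
Combine Proposition~\ref{prop:converse} with Theorem~\ref{thm:polygon}, using $D\le C$. \qed
\end{pf}

\begin{cor}[The price of sharpness]
\label{cor:sharp}
Let $\mathcal{HC}$ be a Hybrid Cone of size $s$ whose convex hull $\mathcal P$ is an $L$-bit polygon.

(i) If $\mathcal P$ has a support circuit of size $C$ and depth $D$, the same set has a sharp representation of size $s+T(C,D)^{O(1)}$ with no new binary generators. It is a hybrid zonotope if the given representation is one.

(ii) If the set has a sharp representation of size $s'$ with all $p_i\in\{1,2,\infty\}$, then $\mathcal P$ has a support circuit of size $(s'L)^{O(1)}$.
\end{cor}

\begin{pf}
For (i), intersect $\mathcal{HC}$ with the constrained zonotope of Theorem~\ref{thm:polygon}. This is done by concatenating the generators and equating the two output maps. The set is unchanged, and its new relaxation is $\rel(\mathcal{HC})\cap\mathcal P=\mathcal P$.

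For (ii), each of the three kinds of norm constraint has a semidefinite description of order $O(s')$. The relaxation thus gives a lift of $\mathcal P$ of order polynomial in $s'$, and Proposition~\ref{prop:converse} applies. \qed
\end{pf}

In the next statement, quasi-polynomial in $n$ means at most $2^{(\log n)^{O(1)}}$.

\begin{cor}
\label{cor:np}
The following are equivalent.

(a) Every planar hybrid zonotope with rational data has a sharp hybrid zonotope representation of size quasi-polynomial in its encoding length.

(b) The same holds when the sharp representation may be a Hybrid Cone with all $p_i\in\{1,2,\infty\}$.

(c) Every language in NP has Boolean circuits of quasi-polynomial size.
\end{cor}

\begin{pf}
Clearly (a) implies (b).

Assume (c). Convex hulls of dimension less than two need at most one generator, so suppose the hull is a polygon. Its vertices are images of basic solutions of rational linear systems and have polynomial bit length. Deciding whether a mixed-binary linear program reaches a given rational value is in NP. Binary search and continued fractions therefore give a support circuit of quasi-polynomial size. Corollary~\ref{cor:sharp}(i) gives (a).

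Assume (b), and take a language in NP. Regard its words of length $n$ as integers, and let $U$ consist of these together with $2^n$, $2^n+1$ and $2^n+2$. The set $\{(\mu,\mu^2):\mu\in U\}$ is a hybrid zonotope of encoding length $n^{O(1)}$. Indeed, use binary generators for the digits of $\mu$, a witness, and the gates of circuits that check the witness and square $\mu$. Each gate is enforced by a bounded number of linear inequalities, written with slack generators.

The convex hull $\mathcal P$ is an $O(n)$-bit polygon, so Corollary~\ref{cor:sharp}(ii) gives it a support circuit of quasi-polynomial size. Since
\[
\sigma_{\mathcal P}(2\nu,-1)=\nu^2-\min_{\mu\in U}(\nu-\mu)^2,
\]
one evaluation decides whether $\nu\in U$. \qed
\end{pf}

\begin{rem}
In Theorem~\ref{thm:polygon}, planarity is used to obtain Assumption~\ref{ass:round} with $\kappa=1$. For a polytope in $\R^3$, the sections of the support function can be exponentially thin, and the proof gives no useful bound.
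\end{rem}

\section{Applications}
\label{sec:applications}

\subsection{A Class of Switched Systems}

Fix a rational triangle with vertices $a,o,a'$. Choose rational points $o_1$, $o_2$ and $e$ in the open segments $(a,o)$, $(o,a')$ and $(o_1,o_2)$, respectively. Define affine maps $M_q(x)=A_qx+B_q$ by
\[
\begin{aligned}
M_1&:(a,o,a')\mapsto(a,o_1,e),\\
M_2&:(a,o,a')\mapsto(e,o_2,a').
\end{aligned}
\]
These are the modes of a switched linear system as in \cite{silvestre}, with disturbance set $\{1\}$. Starting from $\mathcal X_0=\{a,a'\}$, the reachable sets satisfy $\mathcal X_{k+1}=M_1(\mathcal X_k)\cup M_2(\mathcal X_k)$ and remain in the triangle.

The maps describe repeated cutting of the corners opposite the base $aa'$. After $k$ rounds the resulting convex polygon has $2^k+1$ edges besides the base, and each contains exactly one point of $\mathcal X_k$. Hence $\conv\mathcal X_k$ has $2^k+1$ vertices, each with $O(k)$ bits. Repeated sharp unions give a representation of size at least $2^k$. Repeated intersection with the graph set of the modes over the triangle gives a hybrid zonotope of size $O(k)$, with no guarantee of sharpness.

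The support function is easy to evaluate. If $u^\top o_1\ge u^\top o_2$, then $u^\top o_2\le u^\top e$. The maximum over $M_2(\mathcal X_k)\subseteq\conv\{e,o_2,a'\}$ is then attained at $e$ or $a'$, and $e\in M_1(\mathcal X_k)$. Thus
\[
\sigma_{\mathcal X_{k+1}}(u)=\max\bigl\{u^\top a',\ \sigma_{\mathcal X_k}(A_1^\top u)+u^\top B_1\bigr\}.
\]
The other case is symmetric, so the recursion takes time polynomial in $k$. By Corollary~\ref{cor:sharp}, $\mathcal X_k$ is a sharp hybrid zonotope of size $k^{O(\log k/\log\log k)}$ with $O(k)$ binary generators.

\subsection{Quantized States under an Energy Constraint}

Let $\mathcal E=\{x\in\R^2:\|Ax-c\|_2\le1\}$ be an ellipse with rational data of encoding length $n$. Writing the coordinates in binary expresses $\mathcal E\cap\Z^2$ as a Hybrid Cone of size $n^{O(1)}$. Its convex hull can have exponentially many vertices. For a disc of radius $\varrho$ centered at the origin, their number is $\Theta(\varrho^{2/3})$ \cite{balog}.

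Linear optimization over the integer points of a convex quadratic region takes polynomial time in fixed dimension \cite{khachiyan}. Hence the convex hull is a constrained zonotope with $n^{O(\log n/\log\log n)}$ generators, and the set has a sharp representation of that size.

\subsection{Nonlinear Convex Constraints}

Part (i) of Theorem~\ref{thm:function} gives approximations in the spirit of \cite{bental} without requiring symmetry. Fix $d$ and let $f:\Omega\to[-1,1]$ be convex and $\tfrac12$-Lipschitz in the maximum norm. If $d=1$, put $\kappa=1$. If $d\ge2$, assume that $f$ is twice continuously differentiable with $\mu_1I\preceq\nabla^2f\preceq\mu_2I$ and $\mu_1>0$, and put $\kappa=\lceil4\sqrt{d\mu_2/\mu_1}\rceil$.

\begin{cor}
\label{cor:approx}
Let such an $f$ satisfy Assumption~\ref{ass:eval}, and put $\varepsilon=585\kappa2^{-\lambda}$. Some constrained zonotope with $T(N,D)^{O(1)}$ generators contains $\{(t,y):t\in\Omega,\ f(t)\le y\le1\}$ and is contained in $\{(t,y):t\in\Omega,\ f(t)-\varepsilon\le y\le1\}$.
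\end{cor}

\begin{pf}
Let $\mathcal L$ consist of the supporting affine functions at interior points. Their supremum is $f$, and $f-\ell\le1$ by the Lipschitz bound.

For $d\ge2$ and $h>0$, put $r=\sqrt{2h/(d\mu_2)}$. The section $\Sigma(\ell,h)$ contains $\Omega\cap B(t_\ell,r)$, so it either equals $\Omega$ or contains a cube of radius $r/2$. Its diameter is at most $2\sqrt{2h/\mu_1}\le\kappa r/2$. Hence Assumption~\ref{ass:round} holds.

Apply Lemma~\ref{lem:lift} to the first set in the statement and the functions $1-y$, $t_i$, $1-t_i$ and
\[
y-\ell(t)+\varepsilon=(y-f(t))+(S(t,\ell)+\varepsilon).
\]
By Theorem~\ref{thm:function}(i), their kernel has rank $T(N,D)^{O(1)}$. \qed
\end{pf}

For a fixed $f$ of this kind that can be evaluated in polynomial time, the generator count is quasi-polynomial in $\log(1/\varepsilon)$. It is polynomial in $\log(1/\varepsilon)$ if the evaluation has circuits of polynomial size and polylogarithmic depth.

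\section{Conclusion}
\label{sec:conclusion}

For a planar Hybrid Cone whose convex hull is a rational polygon, the cost of sharpness is governed, up to a quasi-polynomial, by the circuit complexity of the support function. The upper bound uses only linear constraints and no new binary generators. The lower bound allows ellipsoidal and semidefinite constraints with arbitrary real coefficients.

Three questions remain open: i) whether the upper bound can be made polynomial for circuits of arbitrary depth, for which a polynomial bound in Proposition~\ref{prop:circuit} would suffice; ii) whether the equivalence extends to polytopes in $\R^3$; and iii) whether the representations can be computed efficiently, and with exponents small enough for numerical use.

\end{document}
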